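# Outlier Resistance of Divergence-Based Order Selection: Sharp Exponents, Tail Effects, and a Hellinger Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many outliers are needed to change the number of mixture components selected by the generalized divergence information criterion (GDIC) of Li and Vidyashankar. For Poisson–Gamma and Poisson–lognormal mixtures with a compact parameter set and a BIC-type penalty, this number grows with the sample size at the exponent
$$\gamma=\left(\tfrac12-\kappa\right)_+\min\left\{\frac1{1-\kappa},\ \frac{1-\tau}{\kappa\tau}\right\}.$$
Here $\kappa$ compares the heaviest admissible tail with the true one, and $\tau$ is the growth exponent of the residual adjustment function (RAF). Thus the Hellinger distance has the same exponent as every bounded-RAF divergence, and each $\tau>1/2$ is strictly worse in some model. For Poisson mixtures with bounded means we find the number up to a constant factor; it is $n^{1/2-o(1)}$. With unrestricted means it is asymptotic to $(\log n)/G'(\infty)$, where $G$ generates the divergence. We also obtain the exponent of the maximum bias in overfitted mixtures.

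## 1 Introduction

Mixtures of count distributions are used to identify subpopulations, and the number of components is often the main finding of an analysis. Likelihood criteria select this number unreliably when the data contain errors, since one remote observation can pay for an extra component. Li and Vidyashankar (2025) therefore replace the likelihood by a robust divergence. Their Proposition 5 and Theorem 11 state that, for a bounded RAF and a BIC-type penalty, at least a multiple of $\log n$ outliers is needed to increase the selected order. These bounds give no attack of matching size. They also omit the Hellinger distance, whose RAF is unbounded, unless the contamination is restricted.

We ask how many outliers it actually takes, and whether a bounded RAF raises this number. We (i) compute its growth exponent for a class that includes Poisson–Gamma and Poisson–lognormal mixtures, (ii) obtain sharper results for Poisson mixtures, and (iii) show how much resistance can be recovered by pooling tail cells. The answer depends strongly on the set over which the component parameters are optimized. In Poisson mixtures, an upper bound on the means raises it from order $\log n$ to almost $\sqrt n$.

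### 1.1 Background and literature review

Minimum Hellinger distance estimation was introduced by Beran (1977) and developed for counts by Simpson (1987). Lindsay (1994) explained its robustness through the RAF, and Park and Basu (2004) related breakdown to the slope $G'(\infty)$. Recent breakdown bounds cover wide classes of divergences (Roy et al., 2026). These results concern parameter estimates under a fixed contamination fraction. The quantity studied here is closer to the test resistance of Ylvisaker (1977) and the test breakdown of He, Simpson and Portnoy (1990).

For mixtures, Woo and Sriram (2006, 2007) proved consistency of Hellinger-based order estimators and examined their robustness. Ho, Nguyen and Ritov (2020) studied related estimators under misspecified kernels. Hennig (2004) analyzed breakdown of likelihood fits with estimated order, where adding a component to absorb outliers does not count as failure. The bounds of Li and Vidyashankar are the closest earlier results. We know of no previous matching upper and lower bounds for robust divergence criteria.

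Section 2 defines resistance and gives a general lower bound. Section 3 contains the main theorem, Section 4 treats Poisson mixtures, and Section 5 considers pooling. The longer proofs are in the Supplementary Material.

## 2 GDIC for Contaminated Count Mixtures

**Finite mixtures.** Let $h(\cdot;\phi)$, $\phi\in\Phi\subset\mathbb R^{\nu-1}$, be probability mass functions (pmfs) on $\{0,1,\dots\}$, continuous in $\phi$. Let $\mathcal F_K$ be the set of mixtures with at most $K$ atoms. The clean data are $n$ independent draws from
$$f=\sum_{j=1}^{K_0}\pi_j^\star\, h(\cdot;\phi_j^\star),$$
with positive weights and distinct atoms, and $g_n$ is their empirical pmf. Under sample splitting, $n$ is the size of the selection split. We fix $K_{\max}>K_0$ and assume throughout:

**(I)** The pmf $f$ is positive and has no other mixing distribution with at most $K_0$ atoms. Either $\Phi$ is compact, or the components are Poisson with $\Phi=[0,\infty)$.

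**Divergences.** Let $G$ be continuous on $[-1,\infty)$ and twice continuously differentiable on $(-1,\infty)$, with $G''>0$, $G(0)=G'(0)=0$ and $G''(0)=1$. The divergence and its RAF are
$$D(g,p)=\sum_y p(y)\,G\!\left(\frac{g(y)}{p(y)}-1\right),\qquad A(\delta)=(1+\delta)G'(\delta)-G(\delta),$$
where terms with $p(y)=0$ are defined by continuity. The function $A$ is increasing, with $A(0)=0$ and $A'(0)=1$. Our second standing assumption is:

**(G)** The limit $\tau=\lim_{\delta\to\infty}\log A(\delta)/\log\delta$ exists and lies in $[0,1)$.

Bounded RAFs, including those of the negative exponential divergence (NED) and its variant vNED, have $\tau=0$. The power divergence with $A(\delta)=\{(1+\delta)^\tau-1\}/\tau$ has exponent $\tau$, and $\tau=1/2$ gives the Hellinger distance (HD). The likelihood is the excluded endpoint $\tau=1$.

Under (G), the slope $G'(\infty)=\int_0^\infty A(\delta)(1+\delta)^{-2}d\delta$ is finite. Hence $G(\delta)\asymp\min(\delta^2,|\delta|)\asymp(\sqrt{1+\delta}-1)^2$, which gives
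$$c\|g-p\|_1^2\le D(g,p)\le C\|g-p\|_1. \tag{2.1}$$
Here and below, $c$ and $C$ are positive constants that may change between lines. For any fixed $u\in(\tau,1)$ we also have
$$|A(\delta)|\le C\psi(|\delta|),\qquad \psi(x)=\min(x,x^u). \tag{2.2}$$

**Contamination and resistance.** Let $b_n\to\infty$ and $\eta=b_n/n\to0$. The BIC-type choice is $b_n=\frac12\log n$. GDIC selects the smallest minimizer $\widehat K(g)$ of
$$\inf_{p\in\mathcal F_K}D(g,p)+\nu K\eta,\qquad 1\le K\le K_{\max}.$$
Adding $m$ points with empirical pmf $q$ changes $g_n$ to
$$g=(1-\varepsilon)g_n+\varepsilon q,\qquad \varepsilon=m/(n+m).$$
The *resistance* $m_n$ is the least $m\ge0$ for which some choice of $m$ points gives $\widehat K(g)\ne K_0$. The points may depend on the clean sample. We hold $\eta$ fixed. Recomputing the BIC-type penalty at size $n+m$ would multiply it by $1+o(1)$ and change no result.

**The gain of a fit.** Write $\Lambda(p)=D(g,f)-D(g,p)$ and $\Lambda_K=\sup_{p\in\mathcal F_K}\Lambda(p)$. Differentiation in $p(y)$ shows that
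$$\Lambda(p)=\sum_y\int_{f(y)}^{p(y)}A\!\left(\frac{g(y)}s-1\right)ds. \tag{2.3}$$
Since $\Lambda_{K_0}\ge0$,
$$\Lambda_{K_{\max}}<\nu\eta\ \Rightarrow\ \widehat K\le K_0,\qquad\quad \Lambda_{K_0+1}-\Lambda_{K_0}>\nu\eta\ \Rightarrow\ \widehat K\ne K_0. \tag{2.4}$$

**Lemma 1 (No underestimation).** *Let $\varepsilon_n\to0$, and let $U$ be a neighborhood of the true atoms. With probability tending to one, for all $q$ and all $\varepsilon\le\varepsilon_n$, we have $\widehat K(g)\ge K_0$, and every $p\in\mathcal F_{K_0}$ with $\Lambda(p)\ge0$ has its atoms in $U$.*

*Proof.* Suppose that a sequence in $\mathcal F_K$, $K\le K_0$, converges to $f$. Along a subsequence its weights and atoms converge, where Poisson means may tend to infinity. An infinite atom must have limiting weight zero, so the limit represents $f$. By (I), $K=K_0$ and the atoms converge to the true ones. The claims now follow from (2.1), because $\|g-f\|_1\le\|g_n-f\|_1+2\varepsilon_n=o_p(1)$. ∎

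The first bound involves $J_n=\sum_y\min\{1,nf(y)\}$, which has the order of the expected number of occupied cells.

**Proposition 1 (General lower bound).** *If $J_n=o(b_n)$, then $m_n\ge(1-o_p(1))\,\nu b_n/G'(\infty)$.*

*Proof.* Put $\delta_n=g_n/f-1$. Since $G'\le G'(\infty)$ and $|(1-\varepsilon)g_n/f-1|\le|\delta_n|+\varepsilon$,
$$D(g,f)\le\varepsilon G'(\infty)+C\varepsilon^2+C\sum_y f\min(\delta_n^2,|\delta_n|). \tag{2.5}$$
The last sum has expectation at most $\sum_y\min(1/n,2f)=o(\eta)$. Now use $\Lambda_{K_{\max}}\le D(g,f)$, (2.4) and Lemma 1. ∎

## 3 Asymptotic Results

### 3.1 The tail index

Call a compact set $B\subset\Phi$ *$k$-dominated* if the functions $h(y;\cdot)$ extend holomorphically to a common complex neighborhood of $B$, on which $|h(y;\phi)|\le Cf(y)^{1-k}$ for all $y$. In this section $\Phi$ is compact, and the following conditions hold for a number $\kappa\in(0,1)$, the *tail index*.

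**(T1)** $\sum_y f(y)^s<\infty$ for every $s>0$, and $\log f(y+1)/\log f(y)\to1$.

**(T2)** $\Phi$ is $k$-dominated for every $k>\kappa$. The set of true atoms is $k$-dominated for every $k>0$.

**(T3)** Some component $\bar h=h(\cdot;\bar\phi)$, $\bar\phi\in\Phi$, satisfies $\log\bar h(y)/\log f(y)\to1-\kappa$.

Supplement A verifies these conditions in two models.

- *Poisson–Gamma mixtures with unknown shapes and rates.* If $\beta_\star$ is the smallest true rate and $\beta_{\min}\in(0,\beta_\star)$ the smallest admissible rate, then $\kappa=1-\log(1+\beta_{\min})/\log(1+\beta_\star)$.
- *Poisson–lognormal mixtures with unknown locations and scales.* If $\sigma_\star$ is the largest true scale and $\sigma_{\max}>\sigma_\star$ the largest admissible scale, then $\kappa=1-\sigma_\star^2/\sigma_{\max}^2$.

### 3.2 Resistance

Define
$$\omega=\begin{cases}2(1-\kappa), & \kappa<\frac12,\ \kappa\le1-\tau \quad\text{(case 1)},\\[4pt] \dfrac{2\kappa\tau}{2\kappa+\tau-1}, & 1-\tau<\kappa<\frac12\quad\text{(case 2)},\\[8pt] 1, & \kappa\ge\frac12\quad\text{(case 3)}.\end{cases}$$
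In each case $1\le\omega<2$.

**Theorem 1 (Resistance exponent).** *Assume (T1)–(T3) and let $\xi>0$. With probability tending to one,*
$$m_n\le n\,(b_n/n)^{1/\omega-\xi}.$$
*If $\kappa<1/2$ or $J_n=o(b_n)$, then with probability tending to one we also have*
$$m_n\ge n\,(b_n/n)^{1/\omega+\xi}.$$

Computing $1-1/\omega$ gives the following consequence, in which the second entry of the minimum is infinite when $\tau=0$.

**Corollary 1 (BIC-type penalties).** *Under (T1)–(T3), if $b_n=n^{o(1)}$, then*
$$\frac{\log(1+m_n)}{\log n}\ \xrightarrow{p}\ \gamma=\left(\tfrac12-\kappa\right)_+\min\left\{\frac1{1-\kappa},\ \frac{1-\tau}{\kappa\tau}\right\}.$$

**Remark (The Hellinger threshold).** Case 2 is empty when $\tau\le1/2$. Hence HD, NED and vNED have the same exponent in every model considered, and no divergence satisfying (G) has a larger one. Each $\tau>1/2$ gives a strictly smaller exponent when $1-\tau<\kappa<1/2$.

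**Remark (Where the outliers go).** The proof places all outliers at one value $y_0$. In case 1, the clean sample already contains about as many observations at $y_0$, up to a factor $n^{o(1)}$. The attack needs no large residual, which explains why bounding the RAF does not help. In case 2, with a BIC-type penalty, $f(y_0)\approx n^{-1/(2\kappa)}$, so the outliers lie beyond the clean data. The value $\kappa=1/2$ separates finite from infinite $\sum\bar h^2/f$, a distinction also important in homogeneity testing (Li, Chen and Marriott, 2009).

**Remark (Comparison with earlier bounds).** The Poisson–Gamma simulations of Li and Vidyashankar use true rates $1$ and $2$. For HD, NED and vNED, the constraint $\beta\ge2^{3/4}-1\approx0.68$ gives resistance $n^{1/3+o_p(1)}$, far above their logarithmic bound. Relaxing it to $\beta\ge\sqrt2-1\approx0.41$ reduces the exponent to zero. In all cases $m_n/n\to0$ in probability. A nonvanishing contamination fraction, which a remark after their Theorem 11 describes as necessary, is therefore not needed.

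### 3.3 Maximum bias

The exponent $\omega$ also governs estimation. Let $\mathcal B_K(\varepsilon)$ be the supremum of $\|p-f\|_1$ over all pmfs $q$ and all minimizers $p\in\mathcal F_K$ of $D((1-\varepsilon)f+\varepsilon q,\,p)$.

**Corollary 2 (Bias of an overfitted mixture).** *Assume (T1)–(T3) with $\kappa<1/2$, and let $K_0<K\le K_{\max}$. Then $\mathcal B_K(\varepsilon)=\varepsilon^{\omega/2+o(1)}$ as $\varepsilon\to0$.*

For HD, NED and vNED the bias is $\varepsilon^{1-\kappa+o(1)}$. It is polynomially larger than $\varepsilon$, even when the RAF is bounded.

## 4 Sharper Results for Poisson Mixtures

Poisson mixtures with bounded means correspond to the endpoint $\kappa=0$. Let $\lambda_\star>0$ be the largest true mean. Here $\nu=2$.

**Theorem 2 (Poisson mixtures).**

*(a) Bounded means. Let $\Phi=[0,L]$ with $L>\lambda_\star$, and let $y_n$ be the largest $y$ with $e^{-L}L^y/y!\ge\sqrt{b_n/n}$. With probability tending to one,*
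$$c\,\sqrt{nb_n}\,(\lambda_\star/L)^{y_n}\le m_n\le C\,\sqrt{nb_n}\,(\lambda_\star/L)^{y_n}.$$

*(b) Unrestricted means. Let $\Phi=[0,\infty)$ and $\liminf b_n/\log n>0$. Then $m_n/b_n\xrightarrow{p}2/G'(\infty)$.*

For the BIC-type penalty, Stirling's formula gives $y_n\sim\log n/(2\log\log n)$. The resistances are then as follows.

| Divergence | $G'(\infty)$ | Bounded means | Unrestricted means |
|---|---|---|---|
| HD | $2$ | $n^{1/2-o(1)}$ | $\sim\frac12\log n$ |
| NED | $1$ | $n^{1/2-o(1)}$ | $\sim\log n$ |
| vNED | $e-2$ | $n^{1/2-o(1)}$ | $\sim(\log n)/(e-2)$ |

Part (b) shows that Proposition 1 is sharp. The bound of Li and Vidyashankar has $\sup|A|$ in place of $G'(\infty)$. The integral formula in Section 2 shows that $G'(\infty)$ is always strictly smaller.

## 5 Extension to Pooled Cells

A genuine subpopulation of weight $\sqrt\eta$ contains about $\sqrt{nb_n}$ observations. The attacks above are cheaper because they exploit tail cells, where the model offers large likelihood ratios. Pooling these cells removes the advantage, in the spirit of the weak-metric estimators of Donoho and Liu (1988).

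**Proposition 2 (Pooled GDIC).** *In the setting of Theorem 1 or Theorem 2(a), there is a fixed $T$ such that GDIC, computed after merging all values above $T$ into one cell, has the following properties with probability tending to one.*

1. *Its resistance is at least $c\sqrt{nb_n}$.*
2. *If the data instead come from $p_n\in\mathcal F_{K_{\max}}$ at $\ell^1$-distance at least $C\sqrt\eta$ from $\mathcal F_{K_0}$, it selects more than $K_0$ components.*

## 6 Concluding Remarks

The resistance of GDIC depends on the heaviest component that the optimizer may use, even though that component is absent from the data. Once the RAF grows no faster than a square root, making it flatter does not improve the exponent. Tightening the parameter set or pooling the tail can improve it.

**Future work.** For $\kappa\ge1/2$ and a BIC-type penalty, we have shown that the exponent is zero but have not determined the finer order. Our results concern global minimizers computed from the empirical pmf. Kernel-smoothed criteria and iterations stopped at a local minimum need separate analysis.

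---

# SUPPLEMENTARY MATERIAL

## A: Verification of the Assumptions

A Poisson mixture determines its mixing distribution, and finite gamma and normal mixtures are identifiable (Teicher, 1961, 1963). This gives (I) in all three models.

**Poisson–Gamma.** For $(\alpha,\beta)$ in a compact subset of $(0,\infty)^2$,
$$h(y;\alpha,\beta)=\frac{\alpha(\alpha+1)\cdots(\alpha+y-1)}{y!}\left(\frac\beta{1+\beta}\right)^\alpha(1+\beta)^{-y}.$$
Thus $\log h(y;\alpha,\beta)\sim-y\log(1+\beta)$ and $\log f(y)\sim-y\log(1+\beta_\star)$. For nearby complex parameters, $|h|\le C(1+y)^C|1+\beta|^{-y}$. Conditions (T1)–(T3) follow.

**Poisson–lognormal.** Let $\varphi_{\mu,\sigma}$ be the normal density and let $X_y\sim\mathrm{Gamma}(y,1)$. For $y\ge1$,
$$h(y;\mu,\sigma)=y^{-1}\,\mathbb E\,\varphi_{\mu,\sigma}(\log X_y).$$
Since $X_y\in[y/2,2y]$ except with exponentially small probability, $\log h\sim-(\log y)^2/(2\sigma^2)$. Suppose $s$ exceeds every scale in a compact set $B$. Then $|\varphi_{\mu,\sigma}|\le C\varphi_{0,s}$ for parameters in a small complex neighborhood of $B$, and so $|h(y;\mu,\sigma)|\le Ch(y;0,s)$. Again (T1)–(T3) follow.

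## B: Auxiliary Results Used in the Proofs

We use two standard facts (Hörmander, 1990, §6.3). First, every ideal in the ring of holomorphic germs at a point of $\mathbb C^N$ is finitely generated. Second, if holomorphic functions converge uniformly on a neighborhood of the point and their germs lie in an ideal, then so does the germ of the limit.

The next lemma adapts the Bautin-ideal argument of Françoise and Yomdin (1997). Gassiat and van Handel (2014) obtain related envelopes for location mixtures by a different method.

**Lemma 2 (Finitely many cells control the tail).** *Let $B$ be $k$-dominated, with $k<1$. There are $T$ and $C$ such that any two mixtures $p,p'$ with at most $K_{\max}$ atoms, all in $B$, satisfy*
$$|p(y)-p'(y)|\le Cf(y)^{1-k}\max_{i\le T}|p(i)-p'(i)|\qquad\text{for all }y.$$

*Proof.* Let $\theta$ collect the weights and atoms of both mixtures. The functions $a_y(\theta)=\{p(y)-p'(y)\}/f(y)^{1-k}$ are holomorphic and uniformly bounded near the compact set of parameters. Fix $\theta_0$ in this set. The ideal generated by all their germs at $\theta_0$ is generated by $a_0,\dots,a_T$ for some $T$.

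For $w\in\ell^1$, the series $\sum_yw_ya_y$ converges uniformly, so its germ lies in this ideal. Hence $w$ belongs, for some integer $j$, to
$$S_j=\Big\{w\in\ell^1:\ \Big|\sum_yw_ya_y(\theta)\Big|\le j\max_{i\le T}|a_i(\theta)|\ \text{ whenever }|\theta-\theta_0|<1/j\Big\}.$$
These sets are closed, convex and symmetric. By Baire's theorem, one of them contains a ball about the origin. Taking multiples of the unit vectors gives $\sup_y|a_y|\le C\max_{i\le T}|a_i|$ near $\theta_0$. A finite cover completes the proof. ∎

For Poisson mixtures, the squared polynomial used in moment methods (Lindsay, 1989) gives a sharper envelope.

**Lemma 3 (Poisson envelope).** *Let $L>\lambda_\star$. Every Poisson mixture $p$ with means in $[0,L]$ satisfies*
$$|p(y)-f(y)|\le C\,h(y;L)\max_{i\le2K_0}|p(i)-f(i)|.$$

*Proof.* Denote the maximum by $d$. Let $\mu$ and $\mu^\star$ be the two mixing measures multiplied by $e^{-\lambda}$, so that $y!\{p(y)-f(y)\}=\int\lambda^y\,d(\mu-\mu^\star)$. Divide by $P(\lambda)=\prod_j(\lambda-\lambda_j^\star)^2$ to write $\lambda^y=PQ_y+R_y$, with $\deg R_y<2K_0$.

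The polynomial $R_y$ interpolates $\lambda^y$ and its derivative at the true means, so its coefficients are $O(L^y)$. Thus $|\int R_y\,d(\mu-\mu^\star)|\le CL^yd$. It also follows that $|Q_y|\le CL^y$ on the circle $|\lambda|=L$, and hence inside it. Since $P\ge0$ on $[0,L]$ and $P$ vanishes on the support of $\mu^\star$,
$$\Big|\int PQ_y\,d(\mu-\mu^\star)\Big|\le CL^y\int P\,d(\mu-\mu^\star)\le CL^yd.\qquad∎$$

In the next two lemmas, $g=(1-\varepsilon)g^0+\varepsilon q$, where $g^0$ is $g_n$ or $f$. We write $\Delta=p-f$ and omit the argument $y$ in sums. Note that
$$|g-f|\le|g^0-f|+\varepsilon|q-f|,\qquad \mathbb E|g_n-f|\le\sqrt{f/n}. \tag{B.1}$$

**Lemma 4 (Upper bound on the gain).** *Fix $T$ and $u\in(\tau,1)$, and put $d=\max_{y\le T}|\Delta(y)|$. Suppose that $g(y)\ge f(y)/2$ for $y\le T$, and that $|\Delta(y)|\le d\,E(y)$ for all $y$. Then*
$$\Lambda(p)\le-cd^2+CdZ+C\sum_y\int_f^{f+dE}\psi(\varepsilon/s)\,ds,\qquad Z=\sum_y\frac{E\,|g^0-f|}{f},$$
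*where $c$ and $C$ depend only on $G,u,f,T$.*

*Proof.* We show that each term of (2.3) is at most
$$C|\Delta|\,\frac{|g^0-f|}f+C\int_f^{f+|\Delta|}\psi(\varepsilon/s)\,ds. \tag{B.2}$$
The function $\psi$ is increasing, concave and subadditive. If $\Delta>0$ and $s\ge f$, then (2.2) and (B.1) give
$$A(g/s-1)\le A(|g-f|/s)\le C|g^0-f|/f+C\psi(\varepsilon/s).$$
Integration yields (B.2). If $\Delta<0$, the term is at most
$$\Delta A(g/f-1)\le C|\Delta|\{|g^0-f|/f+\psi(\varepsilon/f)\}. \tag{B.3}$$
Here $|\Delta|\le f$, and $\psi(\varepsilon/f)\le2\psi(\varepsilon/s)$ on $[f,2f]$. This again gives (B.2).

For $y\le T$ we improve the bound. The increasing function $s\mapsto-A(g/s-1)$ has derivative at least $c$ on $[f/2,1]$, uniformly in $g\in[f/2,1]$. The term is therefore at most $\Delta A(g/f-1)-c\Delta^2$. Inequality (B.3) holds for either sign of $\Delta$, and $f+|\Delta|\le Cf$ on these finitely many cells. Hence the term is bounded by (B.2) minus $c\Delta^2$. Summing proves the lemma. ∎

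The hypothesis on $g$ holds with probability tending to one, uniformly in $q$, when $\varepsilon\to0$. By (B.1), $Z=O_p(n^{-1/2})$ whenever $\sum E/\sqrt f<\infty$.

**Lemma 5 (Lower bound on the gain).** *Let $q$ be the point mass at $y_0$, and let $p=(1-t)f+t\bar h$, where $\bar h$ is a pmf and $0<t\le1/2$. Then*
$$\Lambda(p)\ge\Delta(y_0)\,A\!\left(\frac{g(y_0)}{p(y_0)}-1\right)-C(W^2+Z'+t\varepsilon),$$
*where $W=\sum|\Delta|/\sqrt p$ and $Z'=\sum|\Delta||g^0-f|/p$. For nonrandom $t$ and $\bar h$, we have $\mathbb EZ'\le W\sqrt{2/n}$.*

*Proof.* Monotonicity of $A$ shows that each term of (2.3) is at least $\Delta A(g/p-1)$. For $y\ne y_0$,
$$|A(g/p-1)|\le C|g-p|/p\le C\{|\Delta|+|g^0-f|+\varepsilon f\}/p.$$
Now use $\sum\Delta^2/p\le W^2$, $p\ge f/2$, $\sum|\Delta|\le2t$ and (B.1). ∎

## C: Proofs

### Proof of Theorem 1

**Step 1: A uniform bound on the gain.** Let $B$ be a $k$-dominated set containing the true atoms, with $0<k<1/2$. For mixtures with atoms in $B$, Lemma 2 allows us to apply Lemma 4 with $E=Cf^{1-k}$. By (T1), $Z=O_p(n^{-1/2})$. Choose $u,v$ with
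$$\tau<u<1,\qquad 0\le v\le u,\qquad kv<(1-k)(1-u). \tag{C.1}$$
A minimum is bounded by any weighted geometric mean, so
$$\int_f^{f+dE}\psi(\varepsilon/s)\,ds\le C\varepsilon^u\min\{dEf^{-u},(dE)^{1-u}\}\le C\varepsilon^u(dE)^{1-u+v}f^{-v}.$$
The resulting power of $f$ is $(1-k)(1-u)-kv>0$, so the bound is summable. Therefore
$$\Lambda(p)\le-cd^2+CdZ+C\varepsilon^ud^{1-u+v}. \tag{C.2}$$
Maximizing over $d$ gives, uniformly in $p$ and $q$,
$$\Lambda(p)\le O_p(1/n)+C\varepsilon^{2u/(1+u-v)}. \tag{C.3}$$

**Step 2: The lower bound on $m_n$.** In case 3, this follows from Proposition 1. Otherwise take $B=\Phi$ and let $k\downarrow\kappa$. Subject to (C.1), the pair $(u,v)$ can approach
$$(1-\kappa,\ 1-\kappa)\ \text{ in case 1},\qquad\quad \big(\tau,\ (1-\kappa)(1-\tau)/\kappa\big)\ \text{ in case 2}.$$
In both cases $2u/(1+u-v)\to\omega$. Hence, for every small $\zeta>0$,
$$\Lambda_{K_{\max}}\le O_p(1/n)+C\varepsilon^{\omega-\zeta}.$$
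This is $o_p(\eta)$, uniformly in $q$ and in $\varepsilon\le\eta^{1/(\omega-2\zeta)}$. Lemma 1 and (2.4) give the lower bound.

**Step 3: Construction of the outliers.** Fix $\zeta>0$ with $\omega+2\zeta<2$, and let $m=\lceil n\eta^{1/(\omega+2\zeta)}\rceil$. Then
$$\varepsilon\to0,\qquad \eta\sim\varepsilon^{\omega+2\zeta},\qquad 1/n=o(\eta).$$
Define $x$ and $z$ by the following table.

| | Case 1 | Case 2 | Case 3 |
|---|---|---|---|
| $x$ | $1$ | $\tau/(2\kappa+\tau-1)$ | $1$ |
| $z$ | $1-\kappa$ | $\kappa x$ | $\kappa$ |

In all three cases,
$$x\ge1,\qquad z\ge\kappa x,\qquad z+1>\omega,\qquad z+(1-\kappa)x+\tau(1-x)=\omega.$$
Let $y_0$ be the first value with $f(y_0)\le\varepsilon^x/4$, and put all $m$ outliers there. Apply Lemma 5 with $\bar h$ from (T3) and $t=\varepsilon^{z+\zeta}$.

By (T1), $f(y_0)=\varepsilon^{x+o(1)}$. By (T3),
$$\Delta(y_0)=\varepsilon^{z+\zeta+(1-\kappa)x+o(1)}=o(f(y_0)).$$
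Thus $p(y_0)\le\varepsilon^x/2$ for large $n$, while $g(y_0)\ge\varepsilon$. The leading term in Lemma 5 is at least
$$\Delta(y_0)\,A(2\varepsilon^{1-x}-1)=\varepsilon^{\omega+\zeta+o(1)}. \tag{C.4}$$

We next bound $W$. In cases 1 and 2, $\sum(f+\bar h)/\sqrt f<\infty$ and $2z=\omega$. Hence $W^2\le Ct^2=C\varepsilon^{\omega+2\zeta}$.

In case 3, take $r\in[1/2,1/(2\kappa))$. Since $\sqrt p\ge(t\bar h)^{1-r}(f/2)^{r-1/2}$,
$$W\le Ct\sum\sqrt f+Ct^r\sum\bar h^{\,r}f^{1/2-r}\le Ct^r.$$
The last series converges because its terms are $f^{1/2-\kappa r+o(1)}$. As $\kappa<1$, we can choose $r$ with $2r(\kappa+\zeta)>1+\zeta$.

In every case, $W^2$, $t\varepsilon$ and $1/n$ are smaller than (C.4) by a positive power of $\varepsilon$. Moreover, $Z'=O_p(W^2+1/n)$. So, with probability tending to one,
$$\Lambda_{K_0+1}\ge\varepsilon^{\omega+\zeta+o(1)}. \tag{C.5}$$

**Step 4: The fit of order $K_0$ gains less.** Choose $u=v\in(\tau,1)$ with $2u\ge\omega+2\zeta$, and choose $0<k<1-u$. Then $k<1/2$ and (C.1) holds. By (T2), a small compact neighborhood $B$ of the true atoms in $\Phi$ is $k$-dominated. By Lemma 1, with probability tending to one only mixtures with atoms in $B$ contribute to $\Lambda_{K_0}$. Hence (C.3) gives
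$$\Lambda_{K_0}=O_p(1/n+\varepsilon^{2u})=O_p(\eta).$$
The right side of (C.5), divided by $\eta$, tends to infinity. By (2.4), $m_n\le m$ with probability tending to one. Taking $\zeta$ small completes the proof. ∎

### Proof of Corollary 2

Take $g^0=f$, so that $Z=Z'=0$. Minimizers exist by compactness and lower semicontinuity. Lemma 2 gives $d\asymp\|p-f\|_1$.

A minimizer has $\Lambda(p)\ge0$, so (C.2) gives $d\le C\varepsilon^{u/(1+u-v)}$. For the point mass of Step 3, a minimizer has $\Lambda(p)\ge\varepsilon^{\omega+2\zeta}$ when $\varepsilon$ is small. Then (C.2) gives
$$d\ge c\,\varepsilon^{(\omega+2\zeta-u)/(1-u+v)}.$$
Let $\zeta\to0$, and let $(u,v)$ approach the limits in Step 2. Both exponents tend to $\omega/2$. ∎

### Proof of Theorem 2

**(a) Lower bound.** Put $\bar h=h(\cdot;L)$ and $\rho=L/\lambda_\star$, so that $\bar h(y)/f(y)\asymp\rho^y$. Lemmas 3 and 4 give
$$\Lambda_{K_{\max}}\le O_p(1/n)+CS^2,\qquad S=\sum_y\bar h\,\psi(\varepsilon/f).$$
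Suppose $\varepsilon\le a\sqrt\eta\,\rho^{-y_n}$ for a constant $a$. Since $\psi(x)\le x$, the terms with $y\le y_n$ sum to at most $Ca\sqrt\eta$.

For $j\ge1$ we have $\bar h(y_n+j)\le\sqrt\eta\,(L/y_n)^{j-1}$. The term at $y_n+j$ is therefore at most
$$\bar h^{1-u}(\varepsilon\bar h/f)^u\le Ca^u\sqrt\eta\,(L/y_n)^{(j-1)(1-u)}\rho^{ju}.$$
Since $y_n\to\infty$, summation gives
$$S\le C(a+a^u)\sqrt\eta. \tag{C.6}$$
For small $a$, it follows that $\Lambda_{K_{\max}}<2\eta$ with probability tending to one. Apply Lemma 1 and (2.4).

**(a) Upper bound.** For a large constant $a$, place $\lceil an\sqrt\eta\,\rho^{-y_n}\rceil$ points at $y_0=y_n-1$. Since $\rho^{y_n}=\eta^{-o(1)}$, we have $\varepsilon\sim a\sqrt\eta\,\rho^{-y_n}$. Apply Lemma 5 with $t=\sqrt\eta$.

The inequality $\bar h(y_0)\ge\sqrt\eta\,y_n/L$ implies $\varepsilon=o(f(y_0))$. Both $\bar h$ and $\sqrt f$ decay faster than any exponential, so
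$$\Delta(y_0)\sim\sqrt\eta\,\bar h(y_0)=o(\varepsilon),\qquad g_n(y_0)-f(y_0)=O_p\big(\sqrt{f(y_0)/n}\big)=o_p(\varepsilon).$$
The leading term in Lemma 5 is consequently
$$(1+o_p(1))\,\sqrt\eta\,\varepsilon\,\bar h(y_0)/f(y_0)\ge(1+o_p(1))\,ca\eta.$$
Also $W^2\le C\eta$, $Z'=o_p(\eta)$ and $t\varepsilon=o(\eta)$. Thus $\Lambda_{K_0+1}\ge(ca-C-o_p(1))\eta$, with $c$ and $C$ independent of $a$.

Fix $L'\in(\lambda_\star,L)$. By Lemmas 1, 3 and 4,
$$\Lambda_{K_0}\le O_p(1/n)+CS'^2,\qquad S'=\sum_yh(y;L')\,\psi(\varepsilon/f).$$
Each fixed term of $S'$ is $O(\varepsilon)=o(\sqrt\eta)$, and $h(y;L')/\bar h(y)\to0$. Together with (C.6), this gives $S'=o(\sqrt\eta)$. Hence $\Lambda_{K_0}=o_p(\eta)$, and (2.4) applies when $a$ is large.

**(b)** Here $J_n=O(\log n/\log\log n)=o(b_n)$, so Proposition 1 gives the lower bound.

For the upper bound, fix $\zeta>0$ and put $m=\lceil2(1+\zeta)b_n/G'(\infty)\rceil$ and $\lambda=m^{3/2}$. The pmf $h_\lambda=h(\cdot;\lambda)$ gives mass $1-o(1)$ to the integers within $m^{7/8}$ of $\lambda$. Put $\lfloor mh_\lambda(y)\rfloor$ outliers at each of these integers, and the remaining $o(m)$ at $\lceil\lambda\rceil$. Then $\|q-h_\lambda\|_1\to0$. Joint convexity of $D$, (2.1), and (2.5) with $\varepsilon=0$ give
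$$D\big(g,(1-\varepsilon)f+\varepsilon h_\lambda\big)\le D(g_n,f)+\varepsilon D(q,h_\lambda)=o_p(\eta).$$

By Lemma 1, in minimizing over $\mathcal F_{K_0}$ we may restrict attention to mixtures $p$ with means at most $\lambda_\star+1$. Let $V=\{y\ge\lambda/2\}$. A Chernoff bound gives $p(V)\le Ce^{-\lambda/2}=o(1/n)$, whereas $g(V)\ge\varepsilon$. Since $G\ge0$, Jensen's inequality yields
$$D(g,p)\ge p(V)\,G\!\left(\frac{g(V)}{p(V)}-1\right)\ge(1-o(1))\,\varepsilon G'(\infty)=2(1+\zeta-o(1))\eta.$$
The extra component therefore gains more than its penalty $2\eta$, with probability tending to one. ∎

### Proof of Proposition 2

Lemma 2 applies in both settings, since the Poisson parameter set $[0,L]$ is $k$-dominated for every $k>0$. Summing its bound gives a $T$ for which the pooled and unpooled $\ell^1$-distances are comparable on $\mathcal F_{K_{\max}}$. Write $D^T$ for the pooled divergence, which also satisfies (2.1).

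For the first claim, comparability excludes underestimation as in Lemma 1. Since $G(\delta)\le C\delta^2$ and there are finitely many cells,
$$D^T(g,f)\le C\varepsilon^2+O_p(1/n).$$
With probability tending to one, this is below $\nu\eta$ for all $q$ and all $\varepsilon\le c\sqrt\eta$, if $c$ is small.

For the second claim, the same quadratic bound gives $D^T(g_n,p_n)=O_p(1/n)$. Let $r_n$ be the $\ell^1$-distance from $p_n$ to $\mathcal F_{K_0}$. Comparability and (2.1) give
$$\inf_{p\in\mathcal F_{K_0}}D^T(g_n,p)\ge cr_n^2-O_p(1/n).$$
If $r_n\ge C\sqrt\eta$ with $C$ large, the order $K_{\max}$ has a smaller criterion than every $K\le K_0$, with probability tending to one. ∎
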